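# A Short Proof of the Uniform Bound for Reweighted HSIC via Linearization of the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence tests with learned sample weights rely on the reweighted statistic being close to its population value for all candidate weights at once. Li et al. (2025) state such a bound for the Hilbert-Schmidt Independence Criterion (HSIC) with Lipschitz weights on a compact subset of $\mathbb R^d$, and argue through covering numbers and $U$-statistics. We give a short proof that uses neither. The fundamental theorem of calculus expresses each weight, up to a small error, as a linear function of one fixed feature map. The Cauchy-Schwarz inequality then removes the supremum and leaves the variance of a single sample mean. This proves the stated bound for $d\le3$, with faster rates for $d\le2$, whereas the original argument covers only $d=1$. For $d\ge4$ we show that the stated bound is false, even with Gaussian kernels, and that the same proof gives the optimal replacement rate $n^{-1/d}$.

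## 1. Introduction

Kernel dependence measures such as HSIC (Gretton et al., 2005) are standard tools for testing independence, but they can miss dependence that is confined to a small part of the sample. Li et al. (2025) address this by learning a weight function $\beta$ that makes a reweighted HSIC large. Their main guarantee for the learning step is their Theorem 3.7 (Uniform Bound). It asserts that, for bounded kernels and a class $\mathcal B$ of Lipschitz weights on a compact set $\mathcal X\subset\mathbb R^d$, with probability at least $1-\delta$,

$$
\sup_{\beta\in\mathcal B}\left|\mathrm{HSIC}_b^\beta(\mathcal D)-\mathrm{HSIC}^\beta(X,Y)\right|
=\mathcal O\left(\sqrt{\frac1n\log\frac1\delta}+\frac{\log n}{n^{2/3}}+\frac1{n^{1/3}}\right).\tag{1}
$$

Their proof, the only one we know of, discretizes $\mathcal B$. It builds a net of Lipschitz functions and expands the statistic into three $U$-statistics. It then estimates how each of these changes with one observation and with $\beta$, and takes a union bound over the net. The following example suggests that discretization can be avoided.

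**Example 1.1.** *Let $\mathcal X=[0,1]$ and let $\beta$ be $L$-Lipschitz and bounded by $L$. Let $g(X,Y)$ take values in the unit ball of a Hilbert space, and write $\Delta$ for sample mean minus expectation. Since $\beta(x)=\beta(0)+\int_0^1\beta'(t)\mathbf 1\{t<x\}\,dt$,*

$$
\|\Delta(\beta g)\|\le L\|\Delta g\|+L\int_0^1\|\Delta(g\,\mathbf 1\{t<X\})\|\,dt .
$$

*The right side does not involve $\beta$, and each norm in it has second moment at most $1/n$. Hence $\mathbb E\sup_\beta\|\Delta(\beta g)\|\le2L/\sqrt n$.*

The error of reweighted HSIC is bounded by a quantity of this form, and the example extends to $\mathbb R^d$ by integrating along rays. Our contributions are the following.

- We prove a uniform bound in every dimension from two short deterministic lemmas, one variance computation and McDiarmid's inequality. No net, chaining, symmetrization, union bound or $U$-statistic is needed.
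- For $d\le3$ our bound implies (1) under the original assumptions. For $d=1$ it improves the rate from $n^{-1/3}$ to $n^{-1/2}$.
- For $d\ge4$ we give a counterexample to (1). Our proof therefore establishes the theorem in every dimension in which it is true.

## 2. Background

**Notations.** The sample $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from the law of $(X,Y)$. For a function $f$ with values in a Hilbert space, we set

$$
Pf=\mathbb Ef(X,Y),\qquad P_nf=\frac1n\sum_{i=1}^nf(x_i,y_i),\qquad\Delta f=P_nf-Pf .
$$

The measurable kernels $k_X,k_Y$ have feature maps $\psi=\psi(x)$ and $\phi=\phi(y)$, and Gram matrices $\boldsymbol K_X,\boldsymbol K_Y$. Tensors carry the Hilbert-Schmidt norm and act by $(a\otimes b)w=\langle b,w\rangle a$. Thus $\|a\otimes b\|=\|a\|\|b\|$, and $\|Tw\|\le\|T\|\|w\|$ by Cauchy-Schwarz.

**Definition 2.1** (Li et al., 2025). A reweighting function is a map $\beta:\mathcal X\to[0,\infty)$ with $P\beta=1$. The reweighted HSIC and its estimator are

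$$
\mathrm{HSIC}^\beta(X,Y)=\big\|P\big[\beta\,(\psi-P(\beta\psi))\otimes(\phi-P(\beta\phi))\big]\big\|^2,
$$

$$
\mathrm{HSIC}_b^\beta(\mathcal D)=\frac1{n^2}\mathrm{Tr}[\boldsymbol K_X\boldsymbol H_\beta\boldsymbol K_Y\boldsymbol H_\beta],
\qquad
[\boldsymbol H_\beta]_{ij}=\beta(x_i)\mathbf 1\{i=j\}-\frac{\beta(x_i)\beta(x_j)}n .
$$

**Assumption 2.2.** The set $\mathcal X\subset\mathbb R^d$ is compact, the kernels are bounded, and $\mathcal B$ is a class of reweighting functions with a common Lipschitz constant.

These are the hypotheses of the original theorem; the common constant is fixed in Remark D.5 of that paper. Rescaling the domain and the kernels affects only constants, so we work throughout with

$$
\mathcal X\subset\{|x|\le1\},\qquad\|\psi\|,\|\phi\|\le1,\qquad\text{each }\beta\in\mathcal B\text{ is }L\text{-Lipschitz with }0\le\beta\le L,\tag{2}
$$

where $L\ge1$. The bound $\beta\le L$ is no restriction, because an $M$-Lipschitz function with mean one on such a domain is at most $1+2M$. Suprema over $\mathcal B$ are measurable because $\mathcal B$ is separable in the uniform norm.

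We quote one probabilistic result.

**Lemma 2.3** (McDiarmid, 1989). *Let $S$ be a measurable real function of $n$ independent variables that changes by at most $c$ when any one of them is replaced. Then $S\le\mathbb ES+c\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.*

## 3. Method

We reduce the statistic to a weighted mean (§ 3.1), linearize the weights (§ 3.2), and deduce the uniform bound (§ 3.3). The complete proofs of these three steps are in Appendix B. We then show that the dependence on dimension is necessary (§ 3.4).

### 3.1. Reduction to a Weighted Mean

The estimator and its target are the same function of three weighted means, taken under $P_n$ and $P$ respectively. We collect the three integrands in one vector of the direct sum,

$$
g=\tfrac1{\sqrt3}\,(\psi\otimes\phi,\ \psi,\ \phi),\qquad\|g\|\le1 .
$$

**Lemma 3.1** (Reduction). *For every sample and every reweighting function $\beta\le L$,*

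$$
\left|\mathrm{HSIC}_b^\beta(\mathcal D)-\mathrm{HSIC}^\beta(X,Y)\right|\le12L^3\,\|\Delta(\beta g)\| .
$$

### 3.2. Linearization of the Weights

A smooth function with compact support can be recovered at $x$ by integrating its derivative along a ray that ends at $x$. Averaging over directions turns this integral into an inner product with the gradient. We stop each ray at distance $h$ from $x$, which keeps the other factor square-integrable.

**Lemma 3.2** (Linearization). *Let $0<h\le1$ and $I(h)=\int_h^4r^{1-d}\,dr$. There are a Hilbert space $\mathcal H$ and a continuous map $e:\mathcal X\to\mathcal H$ with $\|e(x)\|^2=I(h)$ such that each $\beta\in\mathcal B$ has a vector $w_\beta\in\mathcal H$ satisfying*

$$
\|w_\beta\|\le3^{d/2}L,\qquad\sup_{x\in\mathcal X}|\beta(x)-\langle w_\beta,e(x)\rangle|\le2Lh .
$$

### 3.3. The Uniform Bound

The map $e$ does not depend on $\beta$, so the single centered sample mean $\Delta(g\otimes e)$ controls all weights at once.

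**Theorem 3.3** (Uniform bound). *Under Assumption 2.2, normalized as in (2), let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$
\sup_{\beta\in\mathcal B}\left|\mathrm{HSIC}_b^\beta(\mathcal D)-\mathrm{HSIC}^\beta(X,Y)\right|\le C_dL^4\left(\sqrt{\frac1n\log\frac1\delta}+\rho_d(n)\right),
$$

*where $C_d$ depends only on $d$, and*

$$
\rho_1(n)=n^{-1/2},\qquad\rho_2(n)=\sqrt{\frac{\log n}n},\qquad\rho_d(n)=n^{-1/d}\quad(d\ge3).
$$

For $d\le3$ we have $\rho_d(n)=\mathcal O(n^{-1/3})$, so (1) follows, and its middle term is unnecessary.

### 3.4. Necessity of the Dependence on Dimension

The covering estimate of Li et al. (2025, Lemma D.7) concerns functions on an interval, although their theorem is stated in $\mathbb R^d$. For $d\ge4$ no argument can close this gap.

**Proposition 3.4** (Lower bound). *For every $d$ there are a distribution, Gaussian kernels and a class $\mathcal B$ satisfying Assumption 2.2 and (2) with $L=3$ such that, for every $n$ and every sample,*

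$$
\sup_{\beta\in\mathcal B}\left|\mathrm{HSIC}_b^\beta(\mathcal D)-\mathrm{HSIC}^\beta(X,Y)\right|\ge\frac{(2n)^{-1/d}}{1280}.
$$

The proof is in Appendix C and plays no part in the upper bound. It follows that (1) fails for $d\ge4$, and that the rate in Theorem 3.3 is optimal for $d\ge3$.

In Eq. (36) of the original appendix, the term $\log n/n^{2/3}$ appears under the square root, which is a weaker claim than (1). That version also holds for $d\le3$ and fails for $d\ge4$.

## 4. Application to Learned Weights

As Li et al. (2025) observe, a maximizer of $\mathrm{HSIC}_b^\beta(\mathcal D)$ over $\mathcal B$ falls short of the best population value by at most twice the uniform deviation. Theorem 3.3 therefore bounds this shortfall too.

Their implementation takes $\beta$ from a reproducing kernel Hilbert space (RKHS) and penalizes its norm. Such weights are already linear in a feature map. If their norm is bounded, Lemma 3.2 is not needed and the dimension drops out.

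**Proposition 4.1** (RKHS weights). *Suppose $\|\psi\|,\|\phi\|\le1$. Let $\mathcal B$ consist of reweighting functions of norm at most $L$ in a separable RKHS whose kernel is measurable and bounded by one. With probability at least $1-\delta$,*

$$
\sup_{\beta\in\mathcal B}\left|\mathrm{HSIC}_b^\beta(\mathcal D)-\mathrm{HSIC}^\beta(X,Y)\right|\le\frac{12L^4}{\sqrt n}\left(1+\sqrt{2\log\frac1\delta}\right).
$$

See Appendix B.4 for the proof.

## 5. Discussion

The ingredients of our proof are classical. Smoothing a Lipschitz function and applying Cauchy-Schwarz to its gradient is the method of Bobkov & Ledoux (2021) for empirical Wasserstein distances, building on Ambrosio et al. (2019). It gives the same three rates there. The Coulomb transport inequality of Chafaï et al. (2018) rests on the same principle. Those results concern scalar Lipschitz test functions, whereas $\beta g$ is vector-valued and may be discontinuous. Our observation is that the method tolerates the bounded factor $g$, and that this suffices for reweighted HSIC. Appendix A gives further attributions.

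Because the proof uses only the boundedness of $g$, it applies unchanged when the input of $\beta$ is another reference variable, such as $Y$ or a subvector of $X$. In that case $d$ is the dimension of the reference variable.

## 6. Conclusion

Once the weights are linearized, the uniform bound for reweighted HSIC reduces to the variance of one sample mean. This proves the bound of Li et al. (2025) for $d\le3$ and gives its optimal correction for $d\ge4$. We have not treated their conditional statistic, whose regression step also depends on the weights.

---

## A. Related Works

### A.1. Uniform Bounds for Kernel Statistics

Liu et al. (2020) and Xu et al. (2024) combine a net, McDiarmid's inequality and a union bound for learned kernels. Li et al. (2025) take the same route for learned weights. Maurer & Pontil (2019) and Ni & Huo (2024) bound uniform deviations of nonlinear statistics by Gaussian complexities, which must then be estimated for the class at hand. Fukumizu et al. (2009) study uniform convergence by treating empirical covariance operators as random elements of a Hilbert space. Gretton et al. (2012) apply McDiarmid's inequality to the norm of a difference of mean embeddings. We use both of these last ideas.

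### A.2. Lipschitz Functions and Empirical Measures

Identity (3) below is a truncated form of the classical representation of a function by its gradient (Gilbarg & Trudinger, 1983, Lemma 7.14). Cutting such an integral at a radius and then optimizing the radius is familiar from Hedberg (1972). The Lipschitz extension is that of McShane (1934). The use of the distance to the sample in Appendix C adapts the standard lower bound for empirical measures (Dudley, 1969; Bobkov & Ledoux, 2021).

## B. Details about the Uniform Bound

### B.1. Proof of Lemma 3.1

*Proof.* For $Q\in\{P,P_n\}$ put

$$
\Sigma_Q=Q(\beta\,\psi\otimes\phi)-Q(\beta\psi)\otimes Q(\beta\phi),\qquad\text{so that}\quad\|\Sigma_Q\|\le L+L^2\le2L^2 .
$$

Expanding Definition 2.1 with $P\beta=1$ gives $\mathrm{HSIC}^\beta(X,Y)=\|\Sigma_P\|^2$. Since $\Sigma_{P_n}=\frac1n\sum_{i,j}[\boldsymbol H_\beta]_{ij}\,\psi(x_i)\otimes\phi(y_j)$, we also have $\mathrm{HSIC}_b^\beta(\mathcal D)=\|\Sigma_{P_n}\|^2$. Now

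$$
\Sigma_{P_n}-\Sigma_P=\Delta(\beta\,\psi\otimes\phi)-\Delta(\beta\psi)\otimes P_n(\beta\phi)-P(\beta\psi)\otimes\Delta(\beta\phi),
$$

and therefore

$$
\|\Sigma_{P_n}-\Sigma_P\|\le L\big(\|\Delta(\beta\,\psi\otimes\phi)\|+\|\Delta(\beta\psi)\|+\|\Delta(\beta\phi)\|\big)\le3L\,\|\Delta(\beta g)\| .
$$

The claim follows from $\big|\|a\|^2-\|b\|^2\big|\le(\|a\|+\|b\|)\,\|a-b\|$. $\square$

### B.2. Proof of Lemma 3.2

*Proof.* Let $\mathcal H$ be the space of square-integrable vector fields on $\mathbb R^d$. We scale Lebesgue measure so that in polar coordinates it is $r^{d-1}dr\,d\theta$, where $d\theta$ is the uniform probability on the unit sphere (on $\{\pm1\}$ if $d=1$). Define

$$
e(x)(t)=\frac{x-t}{|x-t|^d}\,\mathbf 1\{h<|x-t|<4\}.
$$

Polar coordinates around $x$ give $\|e(x)\|^2=I(h)$. The map $e$ is continuous because translation is continuous in $L^2$.

Extend $\beta$ to $\mathbb R^d$ by $t\mapsto\max_{x\in\mathcal X}(\beta(x)-L|t-x|)_+$. By (2), the extension is $L$-Lipschitz and vanishes for $|t|\ge2$. Convolve it with a smooth probability density supported in $\{|t|\le h\}$. The result $b$ is smooth and $L$-Lipschitz, vanishes for $|t|\ge3$, and is within $Lh$ of $\beta$ on $\mathcal X$.

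Take $w_\beta=\nabla b$. Then $\|w_\beta\|^2\le L^2\int_0^3r^{d-1}dr\le3^dL^2$. For $x\in\mathcal X$ we have $b(x+4\theta)=0$, so

$$
\langle w_\beta,e(x)\rangle=-\int\!\!\int_h^4\theta\cdot\nabla b(x+r\theta)\,dr\,d\theta=\int b(x+h\theta)\,d\theta .\tag{3}
$$

The right side is within $Lh$ of $b(x)$, and hence within $2Lh$ of $\beta(x)$. $\square$

### B.3. Proof of Theorem 3.3

*Proof.* Let $S=\sup_{\beta\in\mathcal B}\|\Delta(\beta g)\|$. By Lemma 3.2, the functions $\beta g$ and $(g\otimes e)w_\beta$ differ pointwise by at most $2Lh$ in norm. Hence

$$
S\le3^{d/2}L\,\|\Delta(g\otimes e)\|+4Lh .\tag{4}
$$

The vector $\Delta(g\otimes e)$ is an average of $n$ independent centered terms, so

$$
\mathbb E\|\Delta(g\otimes e)\|^2\le\frac{P\|g\otimes e\|^2}n\le\frac{I(h)}n .\tag{5}
$$

Replacing one observation changes $S$ by at most $2L/n$. By (4), (5) and Lemma 2.3, with probability at least $1-\delta$,

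$$
S\le L\left(3^{d/2}\sqrt{\frac{I(h)}n}+4h+\sqrt{\frac2n\log\frac1\delta}\right).
$$

Take $h=n^{-1/d}$. Then $I(h)\le4$ if $d=1$, $I(h)=\log(4\sqrt n)$ if $d=2$, and $I(h)\le n^{1-2/d}$ if $d\ge3$. In each case the first two terms in the parentheses are $\mathcal O(\rho_d(n))$, with a constant depending only on $d$. Lemma 3.1 completes the proof. $\square$

### B.4. Proof of Proposition 4.1

*Proof.* Let $e$ be the feature map of the RKHS. Then $\|e\|\le1$ and $\beta(x)=\langle\beta,e(x)\rangle\le L$. In place of (4) we have $S\le L\|\Delta(g\otimes e)\|$, so $\mathbb ES\le L/\sqrt n$ as in (5). Apply Lemma 2.3 with $c=2L/n$, and then Lemma 3.1. $\square$

## C. Details about the Lower Bound

### C.1. Proof of Proposition 3.4

*Proof.* We construct two weights that agree on the sample but have different population values.

**The model.** Let $A_0,A_1$ be the closed balls of radius $1/20$ centered at $(\mp\frac12,0,\dots,0)$, and let $\mathcal X=A_0\cup A_1$. Let $Y\sim\mathrm{Bernoulli}(1/4)$, and given $Y=j$ let $X$ be uniform on $A_j$. Both kernels are $\exp(-4|z-z'|^2)$. Thus $k_X\ge0.9$ within each ball, $k_X\le0.1$ between the balls, and $\|\phi(1)-\phi(0)\|\ge1$. Let $\mathcal B$ consist of all $3$-Lipschitz reweighting functions bounded by $3$.

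**The two weights.** Fix a sample, and put

$$
u(x)=\min\{1,\min_i|x-x_i|\},\qquad s=\frac{(2n)^{-1/d}}{20},\qquad\tau=\frac s8\le\frac1{160}.
$$

The $n$ balls of radius $s$ around the sample points cover at most half the volume of each $A_j$. Hence $c_j:=P(u\mathbf 1_{A_j})\ge\frac14\cdot\frac12\cdot s=\tau$. Define

$$
\beta=1+\frac\tau{c_1}\,u\mathbf 1_{A_1}-\frac\tau{c_0}\,u\mathbf 1_{A_0}.
$$

This function has mean one, takes values in $[0,2]$, and is $1$-Lipschitz on each ball. The balls are at distance $0.9$, so $\beta\in\mathcal B$. Since $\beta(x_i)=1$ for all $i$, it has the same empirical statistic as the constant weight $1\in\mathcal B$.

**The population values.** Substituting $\phi(Y)=\phi(0)+Y(\phi(1)-\phi(0))$ into $\Sigma_P$ gives

$$
\mathrm{HSIC}^\beta(X,Y)=\|v_\beta\|^2\,\|\phi(1)-\phi(0)\|^2,\qquad v_\beta=P(\beta Y\psi)-P(\beta Y)\,P(\beta\psi),
$$

and likewise for the weight $1$. Let $m_j=\mathbb E[\psi\mid Y=j]$ and $a_j=P(u\mathbf 1_{A_j}\psi)/c_j$. Using $P(\beta Y)=\frac14+\tau$, we find

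$$
v_1=\tfrac3{16}(m_1-m_0),\qquad
v_\beta-v_1=\tau\left[(\tfrac34-\tau)a_1-\tfrac14m_1+(\tfrac14+\tau)a_0-\tfrac34m_0\right].
$$

Both $m_j$ and $a_j$ are averages of $\psi$ over $A_j$. Their inner products with $m_1-m_0$ therefore lie in $[0.8,1]$ for $j=1$ and in $[-1,-0.8]$ for $j=0$. The inner product of the bracket with $m_1-m_0$ is then at least

$$
0.8\left(\tfrac34-\tau\right)-\tfrac14-\left(\tfrac14+\tau\right)+0.6=0.7-1.8\tau\ge\tfrac23 .
$$

Consequently

$$
\|v_\beta\|^2-\|v_1\|^2\ge2\langle v_1,v_\beta-v_1\rangle\ge\tau/4 .
$$

The two population values differ by at least $\tau/4$, while the two estimates coincide. One of the two errors is therefore at least $\tau/8=(2n)^{-1/d}/1280$. $\square$
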